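\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2.2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtcolorbox{resultbox}{top=1pt,bottom=1pt,left=1pt,right=1pt,colback=white,boxrule=0.5pt}

\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\I}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NS}{Nussbaum--Szko{\l}a}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

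\title[Classical Reductions of Multiple Quantum Hypothesis Testing]{Classical Reductions of Multiple Quantum Hypothesis Testing:\\ A Nearly Linear Worst-Case Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the minimum error of discriminating $M$ quantum states can be matched, for all priors at once, by the minimum error of $M$ probability distributions. For $M=2$, Cheng and Liu [arXiv:2606.06246] showed that the \NS{} distributions do so within a factor of two. We prove that this does not extend to multiple hypotheses: for every $M$ there are $M$ pure states for which every choice of distributions loses a factor $M\,2^{-O(\sqrt{\log M})}$. The loss $O(M)$ that follows from their pairwise bound is therefore optimal up to $M^{o(1)}$. The loss can be polynomial even when all pairs of states look alike. For equiangular pure states with overlap $\eps$ it is $O(1/\eps)$, and for every prime $q\equiv1\pmod 4$ we give $q^3$ explicit states with overlap $1/q$ for which it is $\Omega(q)$.

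For many copies of faithful finite-dimensional states with generic spectra, we show that an i.i.d.\ classical model tracks the error up to subexponential factors, uniformly in the prior, if and only if the eigenbases admit a local hidden-variable model. This fails already for three qubit states.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Much of what is known about quantum hypothesis testing has been obtained by reducing it to a classical problem. Suppose that a system is in one of the states $\rho=(\rho_1,\dots,\rho_M)$, with prior $p=(p_1,\dots,p_M)$. The least probability of misidentifying the state is
\begin{equation}\label{eq:err}
\Err_\rho(p)\coloneqq\inf_{\mathrm{POVM}\,\{\Lambda_i\}}\sum_{i=1}^M p_i\Tr[\rho_i(\I-\Lambda_i)].
\end{equation}
A \emph{classical model} is a tuple $P=(P_1,\dots,P_M)$ of probability densities on a common measure space. Its minimum error is explicit:
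\begin{equation}\label{eq:classical}
\Err_P(p)=\int\Big(\sum_i p_iP_i-\max_i p_iP_i\Big).
\end{equation}

For two states, Nussbaum and Szko{\l}a \cite{NS09} built a classical model from the spectral decompositions and used it to prove the converse to the quantum Chernoff bound of \cite{ACM07}. Cheng and Liu \cite{CL26} recently showed that the same model also bounds the error from above. Thus, for $M=2$ and every prior,
\begin{equation}\label{eq:binary}
\tfrac12\Err_P(p)\le\Err_\rho(p)\le2\Err_P(p).
\end{equation}
The constant on the right improves when one state is pure \cite{LVK26}. The model does not depend on the prior, so \eqref{eq:binary} controls the whole trade-off between the two kinds of error. It also respects tensor products, so classical limit theorems carry over to quantum states.

For more hypotheses the theory proceeds through pairs. Following Li's proof of the multiple Chernoff bound \cite{Li16}, Cheng and Liu bounded \eqref{eq:err} by a constant times the sum of the pairwise errors, as conjectured by Audenaert and Mosonyi \cite{AM14}. Lee and Lami \cite{LL26} then found the best constant. These results use a separate binary problem for each pair, and the sum can exceed the true error by a factor of order $M$. One would prefer a single classical problem with $M$ hypotheses. Weiner \cite{Wei26} showed that an exact match is already impossible for three states, but that leaves room for a constant factor as in \eqref{eq:binary}. We address the following question:
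\begin{equation}\tag{Q}\label{eq:Q}
\textit{Does every ensemble have one classical model that gives its errors up to a universal factor?}
\end{equation}

The answer to \eqref{eq:Q} is no. Define the \emph{distortion} $\Dist(\rho)$ as the infimum of $b/a$ over all $0<a\le b$ and all classical models $P$ such that
\begin{equation}\label{eq:dist}
a\Err_P(p)\le\Err_\rho(p)\le b\Err_P(p)\qquad\text{for all priors }p.
\end{equation}
The model may depend on the whole ensemble in any way. Let $D(M)$ be the supremum of the distortion over all $M$-tuples of states. Our first result determines its exponent (Theorem~\ref{thm:general}):
\begin{resultbox}
\begin{equation}\label{eq:main1}
M\,2^{-O(\sqrt{\log M})}\le D(M)\le8(M-1).
\end{equation}
\end{resultbox}
\noindent The upper bound comes from placing the pairwise \NS{} distributions side by side. In the worst case, then, no classical model improves on the pairwise bound of \cite{CL26} by more than $M^{o(1)}$. The lower bound holds for pure states. We prove it by showing that the distortion dominates the ratio of the Lov\'asz number to the independence number of a graph, and then applying a construction of Feige \cite{Fei97}. For pure states the $M^{o(1)}$ correction cannot be dropped (Proposition~\ref{prop:pure}).

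\medskip
That argument exploits the pattern of orthogonal pairs, which is a familiar source of nonclassical behavior. Our second result identifies an obstruction that pairs cannot detect. Unit vectors $\psi=(\psi_i)$ are \emph{equiangular with overlap $\eps$} if $|\langle\psi_i|\psi_j\rangle|=\eps$ for all $i\ne j$. All their binary subproblems are then the same. We prove (Theorem~\ref{thm:equi}):
\begin{resultbox}
\begin{equation}\label{eq:main2}
\begin{aligned}
&\Dist(\psi)\le96/\eps&&\text{for every equiangular ensemble with overlap }\eps>0,\\
&\Dist(\psi)\ge1/(154\,\eps)&&\text{for an explicit one with }\eps=1/q\text{ and }M=q^3.
\end{aligned}
\end{equation}
\end{resultbox}
\noindent Here $q$ is any prime congruent to $1$ modulo $4$. The example has a family of sub-ensembles on which the signs of the inner products align, which makes them much easier to discriminate than random sub-ensembles of similar size. The family is spread evenly over pairs and triples of hypotheses, and we show that no classical model can reproduce this behavior.

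\medskip
Finally, we consider the compatibility of \eqref{eq:binary} with tensor products. For $M\ge3$ faithful finite-dimensional states with generic spectra, Theorem~\ref{thm:bell} gives an exact criterion:
\begin{resultbox}
\begin{equation}\label{eq:main3}
\begin{gathered}
\text{some $P$ satisfies }\Err_{\rho^{\otimes n}}(p)=\mathrm{e}^{o(n)}\Err_{P^{\otimes n}}(p)\text{ uniformly in }p\\
\iff\text{the eigenbases of }\rho_1,\dots,\rho_M\text{ are Bell local.}
\end{gathered}
\end{equation}
\end{resultbox}

Section~\ref{sec:prelim} collects the tools for bounding the distortion from either side. Sections~\ref{sec:general}, \ref{sec:equi} and~\ref{sec:bell} prove \eqref{eq:main1}, \eqref{eq:main2} and \eqref{eq:main3}. Appendix~\ref{app:feige} gives the version of Feige's construction that we need. Appendix~\ref{app:pure} proves the sublinear upper bound for pure states.

\section{Notation and Preliminaries}\label{sec:prelim}

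Hilbert spaces are separable. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Both \eqref{eq:err} and \eqref{eq:classical} are continuous and homogeneous in $p$, so \eqref{eq:dist} is unchanged if $p$ ranges over $[0,\infty)^M$. For $S\subseteq[M]$, we write $\Err_\rho(S)$ for the value at the indicator vector of $S$. This is the least possible sum of error probabilities for the sub-ensemble $S$.

Pure states are identified with unit vectors $\psi_i$. Their Gram matrix is $G=(\langle\psi_i|\psi_j\rangle)_{ij}$, and $G_S$ is its principal submatrix on $S$. Helstrom's formula gives
\begin{equation}\label{eq:helstrom}
\tfrac12|G_{ij}|^2\le\Err_\psi(\{i,j\})=1-\sqrt{1-|G_{ij}|^2}\le|G_{ij}|^2.
\end{equation}

\begin{definition}[\NS{} distributions]
Write $\rho_i=\sum_a\lambda_{ia}|u_{ia}\rangle\langle u_{ia}|$ in a complete eigenbasis. The \NS{} distributions of $(\rho_i,\rho_j)$ give the outcome $(a,b)$ the probabilities $\lambda_{ia}|\langle u_{ia}|u_{jb}\rangle|^2$ and $\lambda_{jb}|\langle u_{ia}|u_{jb}\rangle|^2$. Their minimum error is
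\[
N_{ij}(p)\coloneqq\sum_{a,b}\min\{p_i\lambda_{ia},\,p_j\lambda_{jb}\}\,|\langle u_{ia}|u_{jb}\rangle|^2.
\]
\end{definition}

Let $p^{ij}$ be the vector obtained from $p$ by setting all entries other than $p_i,p_j$ to zero.

\begin{fact}[Known bounds]\label{fact:known}
The following hold for all states and priors.
\begin{enumerate}[(i)]
\item $\frac12N_{ij}(p)\le\Err_\rho(p^{ij})\le2N_{ij}(p)$ \textup{(\cite{NS09}, \cite[Theorem~4.2]{CL26})}.
\item $\Err_\rho(p)\le4\sum_{i<j}N_{ij}(p)$ \textup{(\cite[Theorem~3.1]{CL26})}.
\item $\sum_{i<j}\Err_\rho(p^{ij})\le(M-1)\Err_\rho(p)$, and likewise for classical models \textup{(\cite{Qiu08}, \cite[Theorem~2.2]{AM14})}.
\item For a state $\tau$ and projections $\Pi_1,\dots,\Pi_m$, we have \textup{(\cite{Gao15})}
\[
\Tr[\Pi_m\cdots\Pi_1\tau\Pi_1\cdots\Pi_m]\ge1-4\sum_t\Tr[(\I-\Pi_t)\tau].
\]
\end{enumerate}
\end{fact}

The first part of the next lemma is a form of the Holevo--Curlander bounds; see \cite{Tys09}.

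\begin{lemma}[Gram matrix bounds]\label{lem:gram}
For pure states and $S\subseteq[M]$,
\begin{equation}\label{eq:gram}
\tfrac12\big\|\sqrt{G_S}-\I\big\|_2^2\le\Err_\psi(S)\le\big\|\sqrt{G_S}-\I\big\|_2^2.
\end{equation}
Let $\mathcal P$ be a set of unordered pairs in $S$. Let $W$ be the Hermitian matrix that agrees with $G_S$ on these pairs and vanishes elsewhere. Then
\begin{equation}\label{eq:mask}
\sum_{\{i,j\}\in\mathcal P}|G_{ij}|^2\le(4+2\|W\|)\Err_\psi(S).
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta=\sqrt{G_S}-\I$, so that $\|\Delta\|_2^2=2(|S|-\Tr\sqrt{G_S})$. By operator monotonicity of the square root, $Y=(\sum_{i\in S}|\psi_i\rangle\langle\psi_i|)^{1/2}$ dominates $|\psi_i\rangle\langle\psi_i|$ for each $i\in S$. Hence the success probabilities sum to at most $\Tr Y=\Tr\sqrt{G_S}$, which is the lower bound. The columns of $\sqrt{G_S}$ have the same Gram matrix as the states. Measuring them in the standard basis gives errors $1-(\sqrt{G_S})_{ii}^2\le2-2(\sqrt{G_S})_{ii}$, which is the upper bound. Finally,
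\[
\|W\|_2^2=\Tr[W(G_S-\I)]=\Tr[W(2\Delta+\Delta^2)]\le\tfrac12\|W\|_2^2+(2+\|W\|)\|\Delta\|_2^2.
\]
The left-hand side of \eqref{eq:mask} equals $\frac12\|W\|_2^2$, so \eqref{eq:mask} follows from \eqref{eq:gram}.
\end{proof}

For $E,S\subseteq[M]$, define
\[
f_E(S)\coloneqq\max\{|E\cap S|-1,\,0\}.
\]
Given any order on $S$, this counts the elements of $E\cap S$ other than the first. Classical errors are nonnegative combinations of these functions. This is the standard coverage representation, used for discrimination problems in \cite[Section~3]{Wei26}. It leads to two criteria.

\begin{lemma}[Criteria for the distortion]\label{lem:criteria}\leavevmode
\begin{enumerate}[(i)]
\item Suppose that $\alpha_S,\beta_S\ge0$ satisfy $\sum_S\beta_Sf_E(S)\le\sum_S\alpha_Sf_E(S)$ for every $E\subseteq[M]$. Then every ensemble satisfies
\[
\sum_S\beta_S\Err_\rho(S)\le\Dist(\rho)\sum_S\alpha_S\Err_\rho(S).
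\]
\item Let $\psi$ be pure, and let $F=\sum_Ew_Ef_E$ with $w_E\ge0$. Suppose that for every $S$ and every linear order $\prec$ on $S$,
\[
\sum_{i\in S}\min\Big\{1,\sum_{j\in S:\,j\prec i}|G_{ij}|^2\Big\}\le A\,F(S)\qquad\text{and}\qquad F(S)\le B\Err_\psi(S),
\]
where $A,B\ge1$. Then $\Dist(\psi)\le4AB$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a classical model, let $E(x,t)=\{i:P_i(x)>t\}$. By \eqref{eq:classical},
\[
\Err_P(S)=\int\!\!\int_0^\infty f_{E(x,t)}(S)\dd t\dd x.
\]
Hence $\sum_S\beta_S\Err_P(S)\le\sum_S\alpha_S\Err_P(S)$. Combine this with \eqref{eq:dist}.

(ii) Choose $\kappa>0$ with $\kappa\sum_Ew_E\le1$. Let $P_i$ give mass $\kappa w_E$ to each $E\ni i$, and put its remaining mass on an outcome used by no other hypothesis. With $S_t=\{i:p_i>t\}$, we have $\Err_P(p)=\kappa\int_0^\infty F(S_t)\dd t$.

A measurement with error probabilities $\eta_i$ has $\sum_ip_i\eta_i=\int_0^\infty\sum_{i\in S_t}\eta_i\dd t$. Therefore
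\[
\Err_\psi(p)\ge\int_0^\infty\Err_\psi(S_t)\dd t\ge\frac{\Err_P(p)}{\kappa B}.
\]
For the other direction we use the measurement of \cite{CL26}: test the projections $|\psi_i\rangle\langle\psi_i|$ in order of decreasing prior, and report the first that is accepted. By Fact~\ref{fact:known}(iv), $\eta_i\le\min\{1,4\sum_{j\prec i}|G_{ij}|^2\}$. Each $S_t$ is an initial segment of this order, so $\Err_\psi(p)\le4A\Err_P(p)/\kappa$.
\end{proof}

\section{General Ensembles}\label{sec:general}

This section proves \eqref{eq:main1}. Let $D_{\mathrm{pure}}(M)$ be the supremum of the distortion over $M$-tuples of pure states.

\begin{theorem}[Nearly linear distortion]\label{thm:general}
There is a universal constant $C$ such that, for all $M\ge2$,
\[
M\,2^{-C\sqrt{\log M}}\le D_{\mathrm{pure}}(M)\le D(M)\le8(M-1).
\]
\end{theorem}

\begin{remark}[Comparisons]
Classical errors are at most the sum of the pairwise errors. The trine \cite{Wei26} and the regular simplices \cite{LL26} violate this inequality. This gives $D(M)\ge(1+\sqrt{1-2/M})^2$, a bound that stays below $4$.

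Step~1 below adapts an argument from quantum foundations. Cabello, Severini and Winter \cite{CSW14} compare the independence and Lov\'asz numbers of an orthogonality graph. Leifer \cite{Lei14} uses the independence number to show that overlaps in an ontological model can be forced to be exponentially small in the dimension; see also \cite{BCLM14}. Our models need not reproduce any measurement statistics, and \eqref{eq:dist} allows them an arbitrary scale. We handle the free scale by repeating one state many times and comparing with the error of the whole ensemble.
\end{remark}

\begin{proof}
There are three steps.

\medskip
\noindent\textbf{Step 1: A Classical Inequality.}
Let $h,v_1,\dots,v_N$ be unit vectors. Suppose that among any $k+1$ indices there are two, $i$ and $i'$, with $v_i\perp v_{i'}$. Let $\psi$ consist of the $v_i$, indexed by a set $I$, and $N$ copies of $h$, indexed by a set $J$. Let $\mathcal O$ be the set of orthogonal pairs in $I$. We claim that every $E\subseteq I\cup J$ satisfies
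\begin{equation}\label{eq:witness1}
\sum_{i\in I,\,j\in J}f_E(\{i,j\})\le k\,f_E(I\cup J)+N^2\sum_{\{i,i'\}\in\mathcal O}f_E(\{i,i'\}).
\end{equation}
The left-hand side is $n_In_J\le N^2$, where $n_I=|E\cap I|$ and $n_J=|E\cap J|$. So the claim is clear if $n_I=0$, or if $E$ contains a pair from $\mathcal O$. Otherwise $1\le n_I\le k$, and $n_In_J\le kn_J\le k(n_I+n_J-1)$.

\medskip
\noindent\textbf{Step 2: The Quantum Violation.}
Orthogonal pairs have zero error, and $\Err_\psi(I\cup J)\le2N$. Lemma~\ref{lem:criteria}(i) and \eqref{eq:helstrom} therefore give
\begin{equation}\label{eq:theta}
\Dist(\psi)\ge\frac1{4k}\sum_{i=1}^N|\langle h|v_i\rangle|^2.
\end{equation}
By Lemma~\ref{lem:feige}, for every $N\ge2$ we can arrange that $k\le2^{O(\sqrt{\log N})}$ and $|\langle h|v_i\rangle|^2\ge2^{-O(\sqrt{\log N})}$ for all $i$. Take $N=\lfloor M/2\rfloor$. If $M$ is odd, add any pure state, which cannot decrease the distortion. This proves the lower bound for $M\ge4$. The remaining cases follow by enlarging $C$.

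\medskip
\noindent\textbf{Step 3: The Pairwise Model.}
Given arbitrary states, define $P_i$ as follows. Choose $j\ne i$ uniformly, and reveal the unordered pair $\{i,j\}$ together with a sample from the \NS{} distribution of $\rho_i$ in that pair. Every outcome is possible under at most two hypotheses, so
\[
\Err_P(p)=\frac1{M-1}\sum_{i<j}N_{ij}(p).
\]
Fact~\ref{fact:known}(i)--(iii) now gives $\frac12\Err_P(p)\le\Err_\rho(p)\le4(M-1)\Err_P(p)$.
\end{proof}

The Lov\'asz number $\vartheta(\Gamma)$ of a graph is the maximum of $\sum_i|\langle h|v_i\rangle|^2$ over unit vectors with $v_i\perp v_j$ on every edge \cite{Lov79}. Thus \eqref{eq:theta} says that $D_{\mathrm{pure}}(2N)\ge\vartheta(\Gamma)/(4\alpha(\Gamma))$ for every graph $\Gamma$ on $N$ vertices, where $\alpha$ is the independence number.

\begin{remark}[Robustness]
The bound obtained from \eqref{eq:witness1} is a ratio of continuous functions of the states. It therefore survives, up to a factor of two, under sufficiently small perturbations. In particular, the states may be taken distinct and faithful.

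The bound also holds when all errors are small. Replacing $\rho_i$ by $\eta\rho_i\oplus(1-\eta)|i\rangle\langle i|$ multiplies $\Err_\rho$ by $\eta$ and leaves the distortion unchanged.
\end{remark}

For pure states, the lower bound cannot be raised to $\Omega(M)$. The proof is in Appendix~\ref{app:pure}.

\begin{proposition}[Sublinear bound for pure states]\label{prop:pure}
$D_{\mathrm{pure}}(M)=O\big(M/(\log M)^{1/7}\big)$.
\end{proposition}

We do not know whether $D(M)=o(M)$ holds for mixed states as well.

\section{Equiangular Ensembles}\label{sec:equi}

In an equiangular ensemble, the pairs present no obstruction to a classical model. Indeed, distributions that share a single outcome of mass $\eps^2$ reproduce all the errors $N_{ij}(p)$ at once. Nevertheless, the distortion can be large.

\begin{theorem}[Equiangular ensembles]\label{thm:equi}\leavevmode
\begin{enumerate}[(i)]
\item Every equiangular ensemble with overlap $\eps>0$ satisfies $\Dist(\psi)\le\min\{96/\eps,\,24\|G\|\}$.
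\item For every prime $q\equiv1\pmod4$ there are $M=q^3$ equiangular vectors in $\mathbb C^{q^2}$ with
\[
\eps=\frac1q,\qquad\|G\|=q+\sqrt q,\qquad\Dist(\psi)\ge\frac q{154}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality]
The example attains both bounds in (i) up to constants. Its distortion cannot be seen on small sub-ensembles: those with at most $q$ states have Gram norm at most $2$, and hence distortion at most $48$.

In general $1+(M-1)\eps^2\le\|G\|\le1+M\eps$. So (i) gives $\Dist(\psi)=O(\sqrt M)$ for all equiangular ensembles. It gives $O(M^{1/3})$ when $\|G\|=O(1+M\eps^2)$, and the example shows that this is sharp. We leave open whether the exponent $1/3$ is optimal without this restriction.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:equi}(i)]
We apply Lemma~\ref{lem:criteria}(ii) twice. First take $F(S)=\sum_{\{i,j\}\subseteq S}|G_{ij}|^2$. Then $A=1$ is admissible, and \eqref{eq:mask} allows $B=6\|G\|$.

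Next, let $E$ contain each index independently with probability $\eps^2$. For $|S|=k$, put
\[
F(S)=\eps^{-2}\,\E f_E(S)=\sum_{i=1}^k\big(1-(1-\eps^2)^{i-1}\big).
\]
Since $1-\mathrm e^{-x}\ge\frac12\min\{1,x\}$, we may take $A=2$. Moreover, $F(S)\le\min\{\binom k2\eps^2,\,k-1\}$, and \eqref{eq:mask} gives $\binom k2\eps^2\le(4+2k\eps)\Err_\psi(S)$. If $k\eps\le1$, then $F(S)\le6\Err_\psi(S)$. If $k\eps>1$, then $F(S)\le k-1\le(12/\eps)\Err_\psi(S)$. Hence $B=12/\eps$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equi}(ii)]
We construct the states, find sub-ensembles with small error, prove a classical inequality for them, and evaluate its violation.

\medskip
\noindent\textbf{Step 1: The States.}
Let $\chi$ be the quadratic character of $\F_q$, so that $\chi(0)=0$ and $\chi(-1)=1$. Let $\omega=\mathrm e^{2\pi\mathrm i/q}$. The hypotheses are indexed by the space $\mathcal S$ of symmetric $2\times2$ matrices over $\F_q$. Let $\mathcal C\subset\mathcal S$ be the set of singular matrices. Fix a set $L$ of $q+1$ vectors representing the lines through the origin in $\F_q^2$. Each nonzero element of $\mathcal C$ is $tvv^{\mathsf T}$ for a unique $t\ne0$ and $v\in L$, so $|\mathcal C|=q^2$. Define
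\[
\sigma(Z)=\begin{cases}\chi(\det Z),&Z\text{ invertible},\\ \chi(t),&Z=tvv^{\mathsf T}\ne0,\\0,&Z=0,\end{cases}
\qquad
\psi_X=\frac1q\sum_{\xi\in\mathcal C}\Big(1+\frac{\sigma(\xi)}{\sqrt q}\Big)^{1/2}\omega^{\Tr[\xi X]}\,|\xi\rangle.
\]
Signs of this kind come from the Maslov index and appear in the two-graphs studied by Moorhouse and Williford \cite{MW16}. We make no claim of novelty for the system of lines itself.

For $u\in\F_q$, the sum $\sum_{t\ne0}\omega^{tu}$ equals $q-1$ if $u=0$, and $-1$ otherwise. The Gauss sum is $\sum_t\chi(t)\omega^{tu}=\chi(u)\sqrt q$. With $Z=X-Y$ and $n(Z)=|\{v\in L:v^{\mathsf T}Zv=0\}|$, we obtain
\[
q^2\langle\psi_Y|\psi_X\rangle=q\big(n(Z)-1\big)+\sum_{v\in L}\chi(v^{\mathsf T}Zv).
\]
If $Z=0$, this equals $q^2$. If $Z$ has rank one, then $n(Z)=1$ and the last sum is $q\sigma(Z)$. If $Z$ is invertible, then $n(Z)=1+\chi(-\det Z)$. The last sum then vanishes, because a nondegenerate binary quadratic form takes every nonzero value equally often. So the $\psi_X$ are unit vectors, and
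\begin{equation}\label{eq:overlap}
\langle\psi_Y|\psi_X\rangle=\frac{\sigma(X-Y)}q=\pm\frac1q\qquad(X\ne Y).
\end{equation}
By orthogonality of characters, $\sum_X|\psi_X\rangle\langle\psi_X|$ is diagonal with entries $q+\sigma(\xi)\sqrt q$. Hence $\|G\|=q+\sqrt q$.

\medskip
\noindent\textbf{Step 2: Cones Have Small Error.}
A \emph{cone} is a translate $A+\mathcal C$, and $A\in\mathcal S$ is its apex. We show that
\begin{equation}\label{eq:cone}
\Err_\psi(A+\mathcal C)\le6q.
\end{equation}
By \eqref{eq:overlap} we may take $A=0$. If $X=tvv^{\mathsf T}$ and $Y=t'ww^{\mathsf T}$ are nonzero and $v\ne w$ in $L$, then
\[
\det(X-Y)=-tt'\det(v,w)^2,\qquad\text{so}\qquad\sigma(X-Y)=\sigma(X)\sigma(Y).
\]
Define $u\in\{\pm1\}^{\mathcal C}$ by $u_0=1$ and $u_X=\sigma(X)$ for $X\ne0$. Let $R=G_{\mathcal C}-\I-uu^{\mathsf T}/q$. The diagonal entries of $R$ are $-1/q$. An off-diagonal entry vanishes unless its two indices lie on a common line through $0$. There are $(q+1)q(q-1)$ such ordered pairs, and these entries have modulus at most $2/q$. Thus $\|R\|_2^2\le1+4q\le5q$.

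Let $g_1\ge g_2\ge\cdots$ be the eigenvalues of $G_{\mathcal C}$. The matrix $uu^{\mathsf T}/q$ is positive semidefinite of rank one, so the Hoffman--Wielandt inequality gives $\sum_{j\ge2}(g_j-1)^2\le\|R\|_2^2$. The trace and the row sums of $G_{\mathcal C}$ show that $1\le g_1\le1+q$. Now \eqref{eq:gram} yields
\[
\Err_\psi(\mathcal C)\le\sum_j(\sqrt{g_j}-1)^2\le(g_1-1)+\sum_{j\ge2}(g_j-1)^2\le6q.
\]

\medskip
\noindent\textbf{Step 3: A Classical Inequality.}
Call a pair of distinct points $X,Y$ \emph{null} if $\det(X-Y)=0$. Let $A$ be uniform in $\mathcal S$, and let $T\subseteq\mathcal S$ contain each point independently with probability $2/q$. We claim that every $E\subseteq\mathcal S$ satisfies
\begin{equation}\label{eq:witness2}
\E f_E(T)\le25\,\E f_E(A+\mathcal C)+\frac8{q^2}\sum_{\{X,Y\}\text{ null}}f_E(\{X,Y\}).
\end{equation}
We may assume that $m=|E|\ge2$. The quantity $f_E(T)$ is at most the number of pairs in $E\cap T$. It is also at most $|T\cap(E\setminus\{X_0\})|$ for any fixed $X_0\in E$. Therefore
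\begin{equation}\label{eq:random}
\E f_E(T)\le\min\Big\{\frac4{q^2}\binom m2,\ \frac{2(m-1)}q\Big\}=\binom m2\frac4{q\max\{q,m\}}.
\end{equation}
If at least half of the pairs in $E$ are null, the last term of \eqref{eq:witness2} is at least this large.

Otherwise we use a convexity argument of the kind behind de Caen's bound for unions \cite{dC97}, applied to pairs of points. With $n_A=|E\cap(A+\mathcal C)|$, we have
\[
f_E(A+\mathcal C)=\sum_{\{X,Y\}\subseteq E\cap(A+\mathcal C)}\frac2{n_A}.
\]
Fix a non-null pair in $E$. By Lemma~\ref{lem:incidence} below, it lies in $A+\mathcal C$ with probability at least $(q-1)/q^3$. The same lemma shows that the conditional mean of $n_A$ given this event is at most
\[
2+\frac{2(m-2)}{q-1}\le\frac{4\max\{q,m\}}{q-1}.
\]
Jensen's inequality and $q\ge5$ then give
\[
\E f_E(A+\mathcal C)\ge\frac12\binom m2\cdot\frac{q-1}{q^3}\cdot\frac{2(q-1)}{4\max\{q,m\}}\ge\frac1{25}\binom m2\frac4{q\max\{q,m\}}.
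\]
Together with \eqref{eq:random}, this proves \eqref{eq:witness2}.

\medskip
\noindent\textbf{Step 4: The Quantum Violation.}
In dimension $q^2$, the success probabilities of any measurement sum to at most $q^2$. Hence $\E\Err_\psi(T)\ge\E|T|-q^2=q^2$. There are fewer than $q^5/2$ null pairs, and each has error at most $q^{-2}$ by \eqref{eq:helstrom}. Lemma~\ref{lem:criteria}(i), applied to \eqref{eq:witness2}, and \eqref{eq:cone} give
\[
q^2\le\Dist(\psi)\Big(25\cdot6q+\frac8{q^2}\cdot\frac{q^5}2\cdot\frac1{q^2}\Big)=154\,q\,\Dist(\psi).\qedhere
\]
\end{proof}

\begin{lemma}[Incidences of cones]\label{lem:incidence}
If $\det(X-Y)\ne0$, there are at least $q-1$ apexes $A$ with $X,Y\in A+\mathcal C$. For each $Z\notin\{X,Y\}$, at most two of them also satisfy $Z\in A+\mathcal C$.
\end{lemma}

\begin{proof}
The determinant is a nondegenerate quadratic form on $\mathcal S$. Write $\det Z=B(Z,Z)$ with $B$ symmetric and bilinear. Translate so that $X=0$, and put $c=\det Y\ne0$. The conditions $\det A=\det(Y-A)=0$ are equivalent to
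\[
A=\tfrac12Y+W,\qquad W\in Y^\perp,\qquad\det W=-c/4.
\]
The form is nondegenerate on the plane $Y^\perp$. So the solutions $W$ form a nondegenerate conic, which has $q-1$ or $q+1$ points and meets each line at most twice.

For such an apex, $Z\in A+\mathcal C$ means that $\det Z=B(Z,Y)+2B(Z,W)$. If $Z$ is not a multiple of $Y$, this confines $W$ to a line. If $Z=tY$, it reads $t^2c=tc$, which forces $Z\in\{0,Y\}$.
\end{proof}

\section{Many Copies and Bell Locality}\label{sec:bell}

The asymptotic results of \cite{CL26} use \eqref{eq:binary} for $\rho^{\otimes n}=(\rho_i^{\otimes n})_i$ and $P^{\otimes n}$, with constants independent of $n$. We now ask when such a model exists for $M\ge3$, allowing the constants to depend on $M$. The error exponents must agree, so here there is no free scale.

Let the states be faithful on $\mathbb C^d$. Write $\rho_i=\sum_a\lambda_{ia}\Pi_{ia}$, where the $\lambda_{ia}$ are now the distinct eigenvalues and the $\Pi_{ia}$ are the spectral projections.

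\begin{definition}
The eigenbases are \emph{Bell local} if there is a probability distribution $\pi$ on tuples $(a_1,\dots,a_M)$ such that
\begin{equation}\label{eq:local}
\pi(a_i=a,\ a_j=b)=\tfrac1d\Tr[\Pi_{ia}\Pi_{jb}]\qquad\text{for all }i\ne j\text{ and all }a,b.
\end{equation}
The spectra are \emph{generic} if, for all distinct $i,j,l$, the equation $\lambda_{ia}\lambda_{jb}\lambda_{lc}=\lambda_{ia'}\lambda_{jb'}\lambda_{lc'}$ implies $(a,b,c)=(a',b',c')$.
\end{definition}

The right-hand side of \eqref{eq:local} is the correlation obtained by measuring $\{\Pi_{ia}\}_a$ and $\{\Pi_{jb}^{\mathsf T}\}_b$ on the two halves of a maximally entangled state. The distribution $\pi$ is a local hidden-variable model for this correlation.

\begin{theorem}[Many-copy dichotomy]\label{thm:bell}
Let $\rho_1,\dots,\rho_M$ be faithful states on $\mathbb C^d$, where $M\ge3$.
\begin{enumerate}[(i)]
\item If the eigenbases are Bell local, there is a classical model $P$ such that, for all $n$ and $p$,
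\[
\frac1{2(M-1)}\Err_{P^{\otimes n}}(p)\le\Err_{\rho^{\otimes n}}(p)\le4(M-1)\Err_{P^{\otimes n}}(p).
\]
\item If the eigenbases are not Bell local and the spectra are generic, then for every classical model $P$ there is $\gamma>0$ with the following property. For each $n$ there is a prior with exactly two nonzero entries, possibly depending on $n$, at which one of $\Err_{\rho^{\otimes n}}$ and $\Err_{P^{\otimes n}}$ is at least $\frac12\mathrm e^{\gamma n}$ times the other.
\end{enumerate}
\end{theorem}

\begin{remark}[Three qubit states]
Take coplanar Bloch directions at mutual angles of $120^\circ$, with eigenvalue ratios $2$, $3$ and $5$. These spectra are generic. Label the eigenvalues of each state in decreasing order. Then \eqref{eq:local} requires each pair of labels to agree with probability $1/4$. Two of any three bits agree, so the three probabilities would have to sum to at least $1$. Thus case (ii) applies. This is the counting argument of Bell's theorem in Wigner's form \cite{Wig70}.
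\end{remark}

\begin{proof}
(i) Put $P_i(a_1,\dots,a_M)=d\,\lambda_{ia_i}\pi(a_1,\dots,a_M)$. By \eqref{eq:local}, these are probability distributions and $\Err_P(p^{ij})=N_{ij}(p)$. The same identity holds for $n$ copies, since eigenvalues and marginals both multiply. Writing $N_{ij}$ for the $n$-copy quantities, Fact~\ref{fact:known} and the classical union bound give
\[
\Err_{\rho^{\otimes n}}\le4\sum_{i<j}N_{ij}\le4(M-1)\Err_{P^{\otimes n}},\qquad
\Err_{P^{\otimes n}}\le\sum_{i<j}N_{ij}\le2(M-1)\Err_{\rho^{\otimes n}}.
\]

(ii) For $s\in(0,1)$, let $H_{ij}(s)=\Tr[\rho_i^{1-s}\rho_j^s]$ and $H^P_{ij}(s)=\int P_i^{1-s}P_j^s$. Let $p(t)$ have entries $p_i=1$ and $p_j=t$, and zeros elsewhere. For $x,y\ge0$,
\[
s(1-s)\int_0^\infty\min\{x,ty\}\,t^{-1-s}\dd t=x^{1-s}y^s.
\]
Integrating $\Err_{P^{\otimes n}}(p(t))$ against this weight gives $H^P_{ij}(s)^n$. By Fact~\ref{fact:known}(i), integrating $\Err_{\rho^{\otimes n}}(p(t))$ gives $H_{ij}(s)^n$ up to a factor of two. So the conclusion holds whenever $H_{ij}(s)\ne H^P_{ij}(s)$ for some $i\ne j$ and some $s$. It remains to show that equality for all $i,j,s$ would imply Bell locality.

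Assume this equality. A finite measure on the real line is determined by its Laplace transform on an interval where the transform is finite. Hence, under $P_i$, the ratio $P_j/P_i$ equals $\lambda_{jb}/\lambda_{ia}$ with probability $\lambda_{ia}\Tr[\Pi_{ia}\Pi_{jb}]$. These values are distinct by genericity, and the probabilities sum to one. In particular, the $P_i$ have a common support up to null sets.

For almost every $x$ in this support, each pair $\{i,j\}$ therefore determines unique labels $a_i^j(x)$ and $a_j^i(x)$ with
\[
\frac{P_j(x)}{P_i(x)}=\frac{\lambda_{j,a_j^i(x)}}{\lambda_{i,a_i^j(x)}}.
\]
Multiply these identities around a triangle $i,j,l$. The left-hand sides have product $1$, so genericity gives $a_i^j(x)=a_i^l(x)$. Denote this common label by $a_i(x)$. Then $w(x)=P_i(x)/\lambda_{i,a_i(x)}$ does not depend on $i$, and its integral over $\{a_i=a,\,a_j=b\}$ is $\Tr[\Pi_{ia}\Pi_{jb}]$. The law of $(a_1,\dots,a_M)$ under the density $w/d$ satisfies \eqref{eq:local}.
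\end{proof}

\appendix

\section{Vectors with Many Orthogonal Pairs}\label{app:feige}

The following lemma is a version of Feige's theorem on the Lov\'asz number \cite{Fei97}. Alon and Szegedy \cite{AS99} gave a closely related construction. We include the proof, which combines the polynomial method of Frankl and Wilson \cite{FW81} with random tensor products, because we need the statement for every $N$.

\begin{lemma}\label{lem:feige}
For every $N\ge2$ there are real unit vectors $h,v_1,\dots,v_N$ with $|\langle h|v_i\rangle|^2\ge2^{-O(\sqrt{\log N})}$ for all $i$, such that every set of indices containing no orthogonal pair has size at most $2^{O(\sqrt{\log N})}$.
\end{lemma}

\begin{proof}
Choose a prime $r\ge11$ with $r^2\ge\log_2(2N)$ and $r=O(\sqrt{\log N})$. Let $\mathcal X\subset\{\pm1\}^{3r}$ consist of the $8^r/2$ vectors with an even number of minus signs. In $\mathbb R^{3r}\oplus\mathbb R^r$, put
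\[
u_x=\frac{(x,1,\dots,1)}{\sqrt{4r}},\qquad h_0=\frac{(0,1,\dots,1)}{\sqrt r}.
\]
Then $\langle h_0|u_x\rangle=1/2$. Points $x,y\in\mathcal X$ have an even Hamming distance $2j\le3r$, and $\langle u_x|u_y\rangle=1-j/r$.

Call $\mathcal Y\subseteq\mathcal X$ \emph{free} if no two of its vectors $u_x$ are orthogonal. For distinct $x,y$ in a free set, $r$ does not divide $j$, so it does not divide $x\cdot y=3r-4j$. The polynomials $y\mapsto1-(x\cdot y)^{r-1}$ over $\F_r$, for $x\in\mathcal Y$, therefore restrict to the point indicators on $\mathcal Y$. On the cube they agree with multilinear polynomials of degree less than $r$. Consequently,
\[
|\mathcal Y|\le\sum_{a<r}\binom{3r}a\le(27/4)^r,\qquad\frac{|\mathcal Y|}{|\mathcal X|}\le2(27/32)^r\le2^{-r/8}.
\]

Let $m=8r$ and $k=m|\mathcal X|$. A \emph{box} is a product of $m$ free sets. There are at most $2^k$ boxes, and each has density at most $2^{-r^2}\le1/(2N)$ in $\mathcal X^m$. Draw $N$ independent uniform points of $\mathcal X^m$. A given box receives more than $k$ of them with probability at most $\binom N{k+1}(2N)^{-k-1}\le2^{-k-1}$. So for some outcome, every box receives at most $k$ points.

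If the $i$th point is $(x_1,\dots,x_m)$, let $v_i=u_{x_1}\otimes\dots\otimes u_{x_m}$. Let $h=h_0^{\otimes m}$, so that $|\langle h|v_i\rangle|^2=4^{-8r}$. The points of an index set with no orthogonal pair lie in one box. Such a set therefore has size at most $k=4r\,8^r$.
\end{proof}

\section{A Sublinear Bound for Pure States}\label{app:pure}

\begin{proof}[Proof of Proposition~\ref{prop:pure}]
Let $M$ be large, and set
\[
r=\lceil(\log M)^{2/7}\rceil,\qquad\ell=\Big\lfloor\frac{\log_2M}{4r}\Big\rfloor,\qquad m=\ell\,2^\ell.
\]
Then $m^r\le\sqrt M$. Call distinct indices $i,j$ \emph{partners} if $|G_{ij}|^2\ge2/r$. Call a set a \emph{cluster} if all its pairs satisfy $|G_{ij}|\ge1/r$. We cover the pairs of partners by clusters and treat the remaining pairs one by one.

\medskip
\noindent\textbf{Step 1: Covering.}
Remove disjoint clusters $C_1,\dots,C_n$ of size $m$ until the remaining set $Z$ contains none. Suppose that $t$ partners of an index $i$ have pairwise overlaps below $1/r$. Their Gram matrix has norm less than $1+t/r$. This norm is also at least the sum of their squared overlaps with $\psi_i$, which is at least $2t/r$. Hence $t<r$. The Ramsey bound $R(r,m)\le\binom{r+m-2}{r-1}\le m^r$ now shows that every index has at most $\sqrt M$ partners in $Z$.

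Let $\mathcal E$ be the family consisting of the following sets. The third type is the usual block construction for covering a graph by complete bipartite graphs; compare \cite{EP97}.
\begin{enumerate}[(a)]
\item Every pair of partners that meets $Z$.
\item Every $C_a$.
\item For $a<a'$, split $C_a$ into $2^\ell$ blocks of size $\ell$. For each block $B$ and each nonempty $T\subseteq B$, take $T$ together with all $j\in C_{a'}$ whose set of partners in $B$ is exactly $T$.
\end{enumerate}
Every member of $\mathcal E$ is a cluster, and every pair of partners lies in a member. Each index lies in at most $1+(n-1)2^\ell\le M/\ell$ members of types (b) and (c).

\medskip
\noindent\textbf{Step 2: Error Analysis.}
Define
\[
F(S)=\sum_{E\in\mathcal E}f_E(S)+\sum_{\substack{\{i,j\}\subseteq S\\ \text{not partners}}}|G_{ij}|^2.
\]
In any order on $S$, an index with an earlier partner is counted by the first sum. For every other index, the squared overlaps with all earlier indices appear in the second sum. Thus Lemma~\ref{lem:criteria}(ii) applies with $A=1$.

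By \eqref{eq:mask}, the second sum is at most $(4+2M\sqrt{2/r})\Err_\psi(S)$. Let $S'$ consist of those $i\in S$ for which some $j(i)\in S\setminus\{i\}$ has $|G_{i,j(i)}|\ge1/r$. By Step~1, the first sum is at most $(M/\ell+\sqrt M)|S'|$. For an optimal measurement $\{\Lambda_i\}_{i\in S}$ and $i\in S'$, \eqref{eq:helstrom} gives
\[
\frac1{2r^2}\le\Err_\psi(\{i,j(i)\})\le\langle\psi_i|\I-\Lambda_i|\psi_i\rangle+\langle\psi_{j(i)}|\Lambda_i|\psi_{j(i)}\rangle.
\]
Summed over $i\in S'$, each of the two terms on the right contributes at most $\Err_\psi(S)$. So $|S'|\le4r^2\Err_\psi(S)$, and
\[
\Dist(\psi)\le4\Big(4r^2\big(M/\ell+\sqrt M\big)+4+2M\sqrt{2/r}\Big)=O\big(M/(\log M)^{1/7}\big).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{NS09} M.~Nussbaum and A.~Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.} 37, 1040--1057 (2009).

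\bibitem{ACM07} K.~M.~R. Audenaert, J.~Calsamiglia, R.~Mu\~noz-Tapia, E.~Bagan, Ll.~Masanes, A.~Ac\'in, and F.~Verstraete, ``Discriminating states: The quantum Chernoff bound,'' \emph{Phys. Rev. Lett.} 98, 160501 (2007).

\bibitem{CL26} H.-C. Cheng and P.-C. Liu, ``Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics,'' arXiv:2606.06246 (2026).

\bibitem{LVK26} J.~Lizarribar-Carrillo, G.~Vazquez-Vilar, and T.~Koch, ``Non-asymptotic bounds via the Nussbaum--Szko{\l}a mapping for quantum hypothesis testing,'' arXiv:2610.39784 (2026).

\bibitem{Li16} K.~Li, ``Discriminating quantum states: The multiple Chernoff distance,'' \emph{Ann. Statist.} 44, 1661--1679 (2016).

\bibitem{AM14} K.~M.~R. Audenaert and M.~Mosonyi, ``Upper bounds on the error probabilities and asymptotic error exponents in quantum multiple state discrimination,'' \emph{J. Math. Phys.} 55, 102201 (2014).

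\bibitem{LL26} K.-Y. Lee and L.~Lami, ``Sharp pairwise reduction for quantum hypothesis testing,'' arXiv:2609.28440 (2026).

\bibitem{Wei26} M.~Weiner, ``Classical, quantum, and general probabilistic state-discrimination profiles,'' arXiv:2609.17920 (2026).

\bibitem{Fei97} U.~Feige, ``Randomized graph products, chromatic numbers, and the Lov\'asz $\vartheta$-function,'' \emph{Combinatorica} 17, 79--90 (1997).

\bibitem{Qiu08} D.~Qiu, ``Minimum-error discrimination between mixed quantum states,'' \emph{Phys. Rev. A} 77, 012328 (2008).

\bibitem{Gao15} J.~Gao, ``Quantum union bounds for sequential projective measurements,'' \emph{Phys. Rev. A} 92, 052331 (2015).

\bibitem{Tys09} J.~Tyson, ``Two-sided estimates of minimum-error distinguishability of mixed quantum states via generalized Holevo--Curlander bounds,'' \emph{J. Math. Phys.} 50, 032106 (2009).

\bibitem{CSW14} A.~Cabello, S.~Severini, and A.~Winter, ``Graph-theoretic approach to quantum correlations,'' \emph{Phys. Rev. Lett.} 112, 040401 (2014).

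\bibitem{Lei14} M.~S. Leifer, ``$\psi$-epistemic models are exponentially bad at explaining the distinguishability of quantum states,'' \emph{Phys. Rev. Lett.} 112, 160404 (2014).

\bibitem{BCLM14} J.~Barrett, E.~G. Cavalcanti, R.~Lal, and O.~J.~E. Maroney, ``No $\psi$-epistemic model can fully explain the indistinguishability of quantum states,'' \emph{Phys. Rev. Lett.} 112, 250403 (2014).

\bibitem{Lov79} L.~Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory} 25, 1--7 (1979).

\bibitem{MW16} G.~E. Moorhouse and J.~Williford, ``Double covers of symplectic dual polar graphs,'' \emph{Discrete Math.} 339, 571--588 (2016).

\bibitem{dC97} D.~de Caen, ``A lower bound on the probability of a union,'' \emph{Discrete Math.} 169, 217--220 (1997).

\bibitem{Wig70} E.~P. Wigner, ``On hidden variables and quantum mechanical probabilities,'' \emph{Amer. J. Phys.} 38, 1005--1009 (1970).

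\bibitem{AS99} N.~Alon and M.~Szegedy, ``Large sets of nearly orthogonal vectors,'' \emph{Graphs Combin.} 15, 1--4 (1999).

\bibitem{FW81} P.~Frankl and R.~M. Wilson, ``Intersection theorems with geometric consequences,'' \emph{Combinatorica} 1, 357--368 (1981).

\bibitem{EP97} P.~Erd\H{o}s and L.~Pyber, ``Covering a graph by complete bipartite graphs,'' \emph{Discrete Math.} 170, 249--251 (1997).

\end{thebibliography}

\end{document}
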